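# Density estimates based on orthogonal polynomials with a general weight: asymptotic normality and exact mean square error

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f_n(x)$ be the estimate of a density $f$ built from $n$ i.i.d. observations and the first $m$ orthonormal polynomials $p_v$ of a weight $\rho$, and let $N_m=\rho(x)\sum_{v<m}p_v^2(x)$. Suppose that $\rho$ is determined by its moments, that $f\rho$ is bounded, and that $x$ is a Lebesgue point of $f$ and $\rho$ at which both are positive. We prove that $\operatorname{Var}f_n(x)\sim f(x)N_m/n$ as $m\to\infty$, and that the standardized estimate is asymptotically standard normal if and only if $N_m/n\to0$. No bound on the polynomials is assumed.

For weights on $[-1,1]$ and interior $x$, we characterize when $m\asymp n^{1/(2r+1)}$ gives the optimal rate over densities whose $r$th derivative has variation at most $\gamma$. For bounded weights, at Lebesgue points where $\rho(x)>0$ and $N_m=O(m)$, we find the leading terms of the mean square error uniformly over this class. The same expansion holds for Jacobi weights with both exponents greater than $-1/2$. For the other Jacobi weights, and bounded densities with positive limits at the end points, we determine exactly which sequences $m(n)\to\infty$ give the usual normal limit.

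## 0. INTRODUCTION AND SUMMARY

### 0.1. Introduction

This paper deals with the estimation of a probability density $f$ on the real line at a given point $x$.

The local theory of kernel estimators goes back to Rosenblatt (1956) and Parzen (1962), and it asks very little of the kernel. For orthogonal series estimators the results depend on much finer information about the system. Mean square rates were found by Schwartz (1967), Wahba (1975) and Walter and Blum (1979), and Liebscher (1990) proved asymptotic normality for Hermite series. Cleanthous et al. (2020) studied smoothly damped expansions in a setting that includes the Jacobi system. Xiang et al. (2023) obtained sharp orders for the pointwise error of Jacobi partial sums of functions with an algebraic singularity.

The work closest to ours is Viollaz (1989), whose Theorems 2.2.2 and 2.3.1 give the asymptotic variance and normality for a class of variable kernels. For polynomial systems he takes a continuous positive weight on a bounded interval and assumes that one function dominates all the polynomials. Such a bound can fail even for continuous positive weights (Ambroladze (1991)). His normality theorem also needs a bound on the supremum of the kernel, condition [2.6] of his paper, for which he asks for a better replacement. For the Jacobi weight $(1-t)^\alpha(1+t)^\beta$ it leads him to the restrictions
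$$\min\{\alpha,\beta\}>0,\qquad m=O\big(n^{1/(2+2\max\{\alpha,\beta\})}\big).$$
Over the classes $A_{r\gamma}$ defined below he obtains the mean square rate $n^{-2r/(2r+1)}$ for Legendre polynomials, and states it with an extra factor $\log n$ for Jacobi polynomials.

We show that the local theory needs neither bounds nor asymptotic formulas for the individual polynomials, and we replace sufficient conditions by necessary and sufficient ones. The main outside tool is the universality theorem of Eichinger, Lukić and Simanek (2021). We also use the observation of Breuer and Duits (2014) that universality forces the squared kernel to concentrate. To our knowledge the results for general weights, and the exact range of normality for Jacobi weights, are new.

In Section 1 we approximate the polynomial kernel in mean square by the Dirichlet kernel and deduce an equiconvergence theorem with a rate.

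In Section 2 we prove the main theorem, Theorem 2.2.1. It gives the variance and the exact condition for normality for every weight determined by its moments, at almost every point where $f\rho>0$, provided $f\rho$ is bounded. If $f\rho$ is bounded only near $x$, it gives the exact additional condition that is needed.

In Section 3 we consider weights on $[-1,1]$. We characterize the attainment of the optimal rate and, under two conditions stated in Paragraph 1.3, expand the mean square error uniformly over $A_{r\gamma}$. We also treat the Cesàro estimator.

In Section 4 we turn to Jacobi weights. For $\min\{\alpha,\beta\}>-1/2$ and bounded $f$, normality holds exactly when $m=o(n)$. In the same range the factor $\log n$ can be removed, and for $r\ge2$ the Cesàro estimator has the rate $n^{-2/3}$ conjectured by Viollaz. For $\min\{\alpha,\beta\}\le-1/2$ the usual normal limit can also fail because $m$ is too small.

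### 0.2. The Estimator

A *weight* is a function $\rho\ge0$ on $\mathbb R$, not a.e. zero, such that the measure $\rho(t)\,dt$ has finite moments of all orders and is determined by them. This includes the Hermite and Laguerre weights and every nonzero integrable $\rho\geq 0$ of compact support. Let $(p_v)$ be the orthonormal polynomials. With $x$ fixed, put
$$K_m(x,t)=\sum_{v=0}^{m-1}p_v(x)p_v(t),\qquad k_m(t)=K_m(x,t)\rho(t),\qquad N=N_m=k_m(x).$$
If $X,X_1,\dots,X_n$ are i.i.d. with density $f$, the estimator is
$$f_n(x)=\frac1n\sum_{j=1}^n k_m(X_j).\qquad[0.1]$$
In all limit statements $m=m(n)\to\infty$.

Let $S(u)=\sin(\pi u)/(\pi u)$, so that $\int S^2=1$. For a function $W$ we write $W_N(t)=NW(N(t-x))$. Thus $S_N$ is the kernel of the Fourier integral estimator (Davis (1975)). For $g\ge0$ put $\|H\|_g^2=\int H^2g$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to Lebesgue measure. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

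## 1. SOME RESULTS ABOUT POLYNOMIAL KERNELS

### 1.1. Known Results

**Definition 1.1.1.** *The point $x$ is admissible for an integrable $g\ge0$ if $g(x)>0$ and $\int_{|t-x|<\epsilon}|g(t)-g(x)|\,dt=o(\epsilon)$ as $\epsilon\to0$.*

Almost every point where $g>0$ is admissible. At such a point the standard estimate for the Poisson integral gives
$$\int\frac{|g(x+u/N)-g(x)|}{1+u^2}\,du\to0\qquad(N\to\infty).\qquad[1.1]$$
Hence, if $H^{(N)}\to H$ pointwise and $|H^{(N)}(u)|\le C/(1+u^2)$, then
$$\int H^{(N)}(u)\,g(x+u/N)\,du\to g(x)\int H.\qquad[1.2]$$

With $P$ ranging over the nonzero polynomials of degree less than $m$, the reproducing property gives
$$\int k_mP=P(x),\qquad K_m(x,x)=\int K_m^2(x,t)\rho(t)\,dt=\max_P\frac{P^2(x)}{\int P^2\rho}.\qquad[1.3]$$
For a determinate measure, $1/K_m(x,x)$ decreases to the mass of the point $x$ (Akhiezer (1965), Chapter 2). Therefore $N_m\uparrow\infty$ whenever $\rho(x)>0$.

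**Theorem 1.1.1** (Eichinger, Lukić and Simanek). *If $x$ is admissible for the weight $\rho$, then, uniformly for $u$ in bounded sets,*
$$\Phi_m(u):=\frac{K_m(x,x+u/N_m)}{K_m(x,x)}\to S(u).$$

See their Theorem 1.2 and Remark (b) following it. They normalize $\int\rho=1$, which changes neither $k_m$ nor $N_m$.

**Theorem 1.1.2** (Máté, Nevai and Totik (1991)). *Let $\rho$ be positive a.e. on $[-1,1]$ and zero elsewhere. If $\log\rho$ is integrable on a subinterval $J$, then $N_m\sim m/(\pi\sqrt{1-x^2})$ for almost every $x\in J$.*

### 1.2. Approximation in Mean Square

Part (a) of the next lemma is essentially the argument of Breuer and Duits (2014).

**Lemma 1.2.1.** *Let $x$ be admissible for the weight $\rho$.*

*(a) We have $\|\sqrt{\rho(x)\rho}\,K_m(x,\cdot)-S_N\|_2=o(\sqrt N)$.*

*(b) Let $x$ be admissible for $g$ also, and let $g\rho$ be bounded on an interval $I$ centred at $x$, possibly $I=\mathbb R$. Then $\|k_m1_I-S_N\|_g=o(\sqrt N)$.*

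**Proof.** Put $\rho_m(u)=\rho(x+u/N)/\rho(x)$. Then $\rho_m\to1$ in $L^1$ on bounded sets. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, Theorem 1.1.1 shows that $\Phi_m\sqrt{\rho_m}\to S$ in $L^2$ on bounded sets. By [1.3],
$$\int\Phi_m^2\rho_m=1=\int S^2.$$
So the convergence holds in $L^2(\mathbb R)$, which is (a) after a change of variable.

For (b), put $g_m(u)=g(x+u/N)$ and $q_m(u)=\sqrt{\rho_m(u)g_m(u)}\,1_I(x+u/N)$. Then
$$N^{-1}\|k_m1_I-S_N\|_g^2=\int\big(\Phi_m\sqrt{\rho_m}\,q_m-S\sqrt{g_m}\big)^2du.$$
The $q_m$ are uniformly bounded and tend to $\sqrt{g(x)}$ in measure on bounded sets. Hence the first term in the parenthesis tends to $S\sqrt{g(x)}$ in $L^2(\mathbb R)$. By [1.1], so does the second. ∎

### 1.3. Equiconvergence with the Fourier Integral

In this paragraph $\rho$ vanishes outside $[-1,1]$ and $-1<x<1$. Put
$$Q_m=\int k_m^2\le\infty.$$

**Lemma 1.3.1.** *We have $Q_m\ge cm$, with $c$ depending only on $x$. If $x$ is admissible for $\rho$, then $\inf_m N_m/m>0$. If moreover $\rho$ is bounded, then $\|k_m-S_N\|_2=o(\sqrt N)$ and $Q_m\sim N_m$.*

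**Proof.** Let $P(t)=\frac12+\sum_{1\le v<m}T_v(x)T_v(t)$, where the $T_v$ are the Chebyshev polynomials. Then $P(x)\ge cm$, and the Christoffel–Darboux formula gives $|P(t)|\le\min\{m,|t-x|^{-1}\}$ on $[-1,1]$. Thus
$$c^2m^2\le\Big(\int k_mP\Big)^2\le4mQ_m.$$
At an admissible point $\int P^2\rho=O(m)$ by [1.2], so $K_m(x,x)\ge cm$ by [1.3]. The last assertion follows from Lemma 1.2.1(b) with $g=1_{[-1,1]}$ and $I=\mathbb R$, because $\int_{|t|>1}S_N^2=O(1)$ and $\|S_N\|_2^2=N$. ∎

Let $\hat F(\xi)=\int F(t)e^{-it\xi}dt$. For $s\ge0$ define
$$\|F\|_{(s)}=\|F\|_1+\sup_{\sigma\ge0}\,(1+\sigma)^{s+1/2}\Big(\int_{|\xi|\ge\sigma}|\hat F|^2\Big)^{1/2}.$$
Fix an even Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $[-\frac12,\frac12]$ and $\hat\varphi=0$ outside $[-1,1]$. Let $F_\sigma$ be the convolution of $F$ with $\sigma\varphi(\sigma\,\cdot)$, and let $G_\sigma=F-F_\sigma$. Then
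$$\|G_\sigma\|_2\le C\sigma^{-s-1/2}\|F\|_{(s)},\qquad\text{and, if }s>0,\quad \|G_\sigma\|_\infty\le C\sigma^{-s}\|F\|_{(s)}.\qquad[1.4]$$
The first bound follows from Plancherel's theorem. The second follows by applying Schwarz's inequality to $\hat G_\sigma$ on each set $2^{j-1}\sigma\le|\xi|<2^j\sigma$, $j\ge0$, and summing.

By Fourier inversion, $|F_\sigma^{(m)}|\le\sigma^{m+1}\|F\|_1$. If $\sigma\le m/4$, the Taylor polynomial of $F_\sigma$ at $0$ of degree $m-1$ therefore approximates it on $[-1,1]$ within $m(e/4)^m\|F\|_1$. Since $k_m$ reproduces that polynomial,
$$\Big|\int k_mF_\sigma-F_\sigma(x)\Big|\le(1+\|k_m\|_1)\,m(e/4)^m\|F\|_1\qquad(\sigma\le m/4).\qquad[1.5]$$

**Condition 1.3.1.** *The point $x$ is admissible for $\rho$, the weight is bounded on some $I=[x-\delta,x+\delta]\subset(-1,1)$, and $N_m=O(m)$.*

**Condition 1.3.2.** *For this interval, $\int_{\mathbb R\setminus I}k_m^2=o(m)$.*

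By [1.3], decreasing $\rho$ increases $K_m(x,x)$. Comparison with the Legendre weight of $I$ shows that $N_m=O(m)$ if $\rho$ is bounded away from zero on $I$. Theorem 1.1.2, applied to $\rho1_J$ after a linear change of variable, shows that $N_m=O(m)$ almost everywhere in any interval $J$ on which $\log\rho$ is integrable. For bounded $\rho$, Condition 1.3.2 follows from Condition 1.3.1 by Lemma 1.3.1.

**Theorem 1.3.1.** *Assume Condition 1.3.1 and let $s\ge0$. There are numbers $\epsilon_m\to0$ such that*
$$\Big|\int(k_m-S_N)F\Big|\le\epsilon_mN^{-s}\|F\|_{(s)}$$
*for every $F$ with $\|F\|_{(s)}<\infty$ that vanishes outside $[x-\delta/2,x+\delta/2]$. If Condition 1.3.2 also holds, the restriction on the support can be dropped.*

**Proof.** By Lemma 1.3.1, $N\asymp m$. Take $\sigma=\min\{m/4,\pi N\}\asymp N$. Since $\hat F_\sigma$ vanishes outside $[-\pi N,\pi N]$, we have $\int S_NF_\sigma=F_\sigma(x)$. Hence
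$$\int(k_m-S_N)F=\Big[\int k_mF_\sigma-F_\sigma(x)\Big]+\int(k_m1_I-S_N)G_\sigma+\int_{\mathbb R\setminus I}k_mG_\sigma.$$

We have $\|k_m\|_1^2\le K_m(x,x)\int\rho=O(m)$, so the first term is exponentially small by [1.5].

Lemma 1.2.1(b) with $g=1_{[-1,1]}$ gives
$$\|k_m1_I-S_N\|_2=o(\sqrt N).\qquad[1.6]$$
By [1.4], the second term is therefore $o(N^{-s})\|F\|_{(s)}$.

Under Condition 1.3.2 the third term is bounded in the same way. Under the support restriction we have instead, for $t\notin I$,
$$|G_\sigma(t)|=|F_\sigma(t)|\le\|F\|_1\sup_{|y|\ge\delta/2}\sigma|\varphi(\sigma y)|.$$
This decreases faster than any power of $m$, while $\|k_m\|_1=O(\sqrt m)$. ∎

**Remark 1.3.1.** Under both conditions, the case $s=0$ and Jordan's test give $Ef_n(x)\to[f(x+)+f(x-)]/2$ for every $f$ of bounded variation on $[-1,1]$. Expansions of such functions in general orthogonal polynomials were studied by Freud (1965). The idea of combining $L^2$ approximation with bounds for $K_m(x,x)$ goes back to Alexits and Freud.

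## 2. LOCAL PROPERTIES OF THE ESTIMATOR

### 2.1. Comparison with a Kernel Estimator

**Proposition 2.1.1.** *Let $x$ be admissible for $f$. Let $|W(u)|\le C/(1+|u|)$ and $V=f(x)\int W^2>0$. Suppose that $N=N_m\to\infty$ and $\|g_m-W_N\|_f=o(\sqrt N)$. Then*
$$E|g_m(X)|=o(\sqrt N),\qquad \operatorname{Var}g_m(X)\sim Eg_m^2(X)\sim VN.$$
*Moreover, $(nN)^{-1/2}\sum_{j=1}^n[g_m(X_j)-Eg_m(X)]$ converges in law to $\mathcal N(0,V)$ if and only if $N/n\to0$. The same is true along any subsequence of values of $n$.*

**Proof.** Replacing $g_m$ by $W_N$ changes the normalized sum by a centred variable whose variance tends to zero, and it does not affect the moment assertions. So it suffices to consider $Y=W_N(X)$.

By [1.2], $EY^2\sim VN$. For every $\epsilon>0$,
$$E|Y|\le\big[EY^2\,P(|X-x|\le\epsilon)\big]^{1/2}+C/\epsilon.$$
Hence $E|Y|=o(\sqrt N)$ and $\operatorname{Var}Y\sim VN$.

If $N/n\to0$, then $|Y-EY|\le2CN=o(\sqrt{nN})$, and Lindeberg's condition holds.

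Otherwise $n\le\Lambda N$ along a subsequence, for some $\Lambda$. On the event $|W(N(X-x))|>2\epsilon\sqrt\Lambda$ we then have, for large $n$,
$$|Y-EY|\ge|Y|/2>\epsilon\sqrt{nN}.$$
By [1.2], along this subsequence,
$$\liminf\frac1NE\big[(Y-EY)^2;\ |Y-EY|>\epsilon\sqrt{nN}\big]\ge\frac{f(x)}4\int_{|W|>2\epsilon\sqrt\Lambda}W^2,$$
which is positive for small $\epsilon$. So Lindeberg's condition fails. The summands in each row have equal variances, and therefore Feller's converse theorem excludes convergence to $\mathcal N(0,V)$. ∎

### 2.2. Asymptotic Variance and Asymptotic Distribution

Write
$$Z_n=\sqrt{n/N_m}\,\big[f_n(x)-Ef_n(x)\big].$$

**Theorem 2.2.1.** *Let $\rho$ be any weight, let $x$ be admissible for $\rho$ and $f$, and let $f\rho$ be bounded on an interval $I$ centred at $x$. Then*
$$n\operatorname{Var}f_n(x)\sim f(x)N_m\qquad(m\to\infty)\qquad[2.1]$$
*holds if and only if*
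$$\Delta_m:=\int_{\mathbb R\setminus I}k_m^2f=o(N_m).\qquad[2.2]$$
*In that case $\|k_m-S_N\|_f=o(\sqrt N)$, and*
$$Z_n\xrightarrow{L}\mathcal N(0,f(x))\quad\text{if and only if}\quad N_m/n\to0.\qquad[2.3]$$
*In particular, if $f\rho$ is bounded, [2.1] and [2.3] hold at every point admissible for $f$ and $\rho$, hence at almost every point where $f\rho>0$.*

**Proof.** By Lemma 1.2.1(b), $\|k_m-S_N\|_f\le o(\sqrt N)+\sqrt{\Delta_m}$. Under [2.2], Proposition 2.1.1 with $W=S$ thus gives [2.1] and [2.3]. If $f\rho$ is bounded we take $I=\mathbb R$, and then $\Delta_m=0$.

Conversely, assume [2.1], so that $\Delta_m<\infty$ for large $m$. Put $Y'=(k_m1_I)(X)$ and $Y''=k_m(X)-Y'$. Lemma 1.2.1(b) and Proposition 2.1.1 give $EY'^2\sim f(x)N$ and $EY'=o(\sqrt N)$. Also $Y'Y''=0$ and $(EY'')^2\le\kappa\Delta_m$, where $\kappa=P(X\notin I)<1$. Hence
$$\operatorname{Var}k_m(X)\ge f(x)N+(1-\kappa)\Delta_m-o(N)-o\big(\sqrt{N\Delta_m}\big).$$
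Together with [2.1], this forces $\Delta_m=o(N)$. ∎

**Remark 2.2.1.** Suppose, as Viollaz does, that the support is bounded, $|p_v|\le w$ with $w(x)<\infty$, and $\int fw^2\rho^2<\infty$. The Christoffel–Darboux formula then gives $\Delta_m=O(1)$. So for polynomial partial sums his condition [2.6] can be deleted.

**Remark 2.2.2.** The estimator based on the orthonormal functions $p_v\sqrt\rho$, such as the Hermite function estimator, has kernel $\sqrt{\rho(x)\rho(t)}\,K_m(x,t)$. By Lemma 1.2.1(a) and Proposition 2.1.1 it satisfies [2.1] and [2.3] for every weight and every bounded $f$, at all points admissible for both.

### 2.3. Summation Methods

Let $\nu$ be a finite signed measure on $(0,1]$ of total mass one, and let $h(y)=\nu((y,1])$. Define
$$k_m^h(t)=\sum_{v<m}h(v/m)\,p_v(x)p_v(t)\rho(t)=\int k_{\lceil ym\rceil}(t)\,d\nu(y).$$
Lebesgue measure gives $h(y)=1-y$ and the Cesàro estimator, denoted by $\tilde f_n(x)$.

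**Theorem 2.3.1.** *Assume the hypotheses of Theorem 2.2.1 and [2.2]. Suppose that $\|k_j\|_f<\infty$ for all $j$, and that $N_m\sim cm^\tau$ with $\tau>0$. Then [2.1] and [2.3] hold for the estimator with kernel $k_m^h$, with $f(x)$ replaced by $f(x)\int_0^1h^2(y^{1/\tau})\,dy$.*

**Proof.** For $0<a\le1$ we have $|aS(au)|\le2/(1+|u|)$. Fix $y$ and let $j=\lceil ym\rceil$, so that $N_j/N\to y^\tau$. By Theorem 2.2.1 and [1.2],
$$\|k_j-S_{y^\tau N}\|_f\le\|k_j-S_{N_j}\|_f+\|S_{N_j}-S_{y^\tau N}\|_f=o(\sqrt N).$$
The left side is also $O(\sqrt N)$ uniformly in $y$, by [1.2] and because $\|k_j\|_f^2\le CN_j\le CN$. Minkowski's inequality and dominated convergence give
$$\|k_m^h-W_N\|_f=o(\sqrt N),\qquad W(u)=\int y^\tau S(y^\tau u)\,d\nu(y).$$
By Plancherel's theorem,
$$\int W^2=\iint\min\{y,y'\}^\tau d\nu(y)\,d\nu(y')=\int_0^1h^2(y^{1/\tau})\,dy.$$
This is positive since $h(0+)=1$, and Proposition 2.1.1 applies. ∎

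## 3. MEAN SQUARE ERROR OVER CLASSES OF DENSITIES

### 3.1. The Classes

Throughout this section $\rho$ vanishes outside $[-1,1]$ and $-1<x<1$.

**Definition 3.1.1.** *For an integer $r\ge1$ and $\gamma>0$, the class $A_{r\gamma}$ consists of the densities $f$ on $\mathbb R$ such that $f^{(r-1)}$ is absolutely continuous on $[-1,1]$ and the distributional derivative $df^{(r)}$ on $(-1,1)$ is a measure of total variation at most $\gamma$. For an estimator $T$ of $f(x)$ put*
$$R(T)=\sup_{f\in A_{r\gamma}}E_f[T-f(x)]^2.$$

Viollaz also requires $f^{(r)}$ to exist everywhere. Our upper bounds therefore apply to his class. So do the lower bounds, since the densities used for them are smooth on $[-1,1]$ or are uniform limits there of smooth members of the class.

**Lemma 3.1.1.** *The members of $A_{r\gamma}$ are uniformly bounded and uniformly Lipschitz on $[-1,1]$. Each agrees there with a compactly supported $F$ such that $F^{(r-1)}$ is absolutely continuous and*
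$$\|F\|_{(r)}+\int|dF^{(r)}|\le C(r,\gamma).$$
*If $\chi$ is smooth with compact support in $(-1,1)$, the same bound holds for $F=\chi f$, with a constant depending also on $\chi$.*

The proof is in Appendix B.

No estimator has $R$ of smaller order than $n^{-2r/(2r+1)}$. This follows from the standard two-point argument; compare Farrell (1972) and Wahba (1975). Take $f_0=\frac14 1_{[-2,2]}$ and
$$f_1(t)=f_0(t)+\epsilon b^r\phi((t-x)/b),\qquad b=n^{-1/(2r+1)},$$
where $\phi$ is smooth and supported in $(-1,1)$, $\int\phi=0$ and $\phi(0)=1$. For a small fixed $\epsilon$ both densities lie in $A_{r\gamma}$. They differ by $\epsilon b^r$ at $x$, and $\int(f_1-f_0)^2/f_0=O(1/n)$. Theorem 2.2 of Tsybakov (2009) gives the assertion.

### 3.2. A Criterion for the Optimal Rate

The next theorem needs no regularity of the weight.

**Theorem 3.2.1.** *For every weight on $[-1,1]$ and all $n,m\ge1$,*
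$$\frac{Q_m}{8n}\le R(f_n(x))\le C(r,\gamma,x)\,Q_m\Big(\frac1n+\frac1{m^{2r+1}}\Big).$$
*Thus, for any fixed $a>0$, the choice $m=\lceil an^{1/(2r+1)}\rceil$ attains the rate $n^{-2r/(2r+1)}$ if and only if $Q_m=O(m)$. If $\rho$ is bounded and $x$ is admissible for it, this is equivalent to $N_m=O(m)$.*

**Proof.** Since $\int k_m=1$, we have $1\le\|k_m\|_1\le\sqrt{2Q_m}$. Under $f_0$ the variance is $(Q_m/4-1/16)/n\ge Q_m/(8n)$.

For the upper bound we may assume $Q_m<\infty$. By Lemma 3.1.1 the variance is at most $CQ_m/n$. With $F$ the extension in that lemma and $\sigma=m/4$, the bias is
$$\Big[\int k_mF_\sigma-F_\sigma(x)\Big]+\int k_mG_\sigma-G_\sigma(x).$$
By [1.4], [1.5] and $Q_m\ge cm$, each term is at most $C\sqrt{Q_m}\,m^{-r-1/2}$ in absolute value.

The stated sequence $m(n)$ takes every large integer value, which gives the first equivalence. The second follows from Lemma 1.3.1. ∎

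### 3.3. The Exact Mean Square Error

Define
$$\Psi_r(u)=-\frac1{2\pi}\int_{|\xi|>\pi}\frac{e^{iu\xi}}{(i\xi)^{r+1}}\,d\xi,\qquad B_N(f)=\int\Psi_r(N(x-y))\,df^{(r)}(y).$$
The function $\Psi_r$ is real, continuous and zero at infinity. Also
$$\psi_r:=\max|\Psi_r|\le\frac1{r\pi^{r+1}},$$
with equality, attained at $u=0$, when $r$ is odd.

We also consider a localized estimator. With $\delta$ as in Condition 1.3.1, fix a smooth $\chi$ equal to one near $x$ and to zero outside $[x-\delta/2,x+\delta/2]$, and put
$$f_n^*(x)=\frac1n\sum_{j=1}^nk_m(X_j)\chi(X_j).$$

**Theorem 3.3.1.** *Assume Conditions 1.3.1 and 1.3.2. As $m\to\infty$, uniformly in $n$ and in $f\in A_{r\gamma}$,*
$$n\operatorname{Var}f_n(x)=f(x)N+o(N),\qquad Ef_n(x)-f(x)=N^{-r}[B_N(f)+o(1)].$$
*Consequently*
$$E[f_n(x)-f(x)]^2=f(x)\frac Nn+\frac{B_N^2(f)}{N^{2r}}+o\Big(\frac Nn+\frac1{N^{2r}}\Big).\qquad[3.1]$$
*For $f_n^*(x)$ the same conclusions hold under Condition 1.3.1 alone.*

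**Proof.** For $f_n$ let $F$ be the extension in Lemma 3.1.1, and for $f_n^*$ let $F=\chi f$. In both cases the expectation is $\int k_mF$. By Theorem 1.3.1 it equals $\int S_NF+o(N^{-r})$, uniformly in $f$.

Since $(i\xi)^{r+1}\hat F(\xi)=\int e^{-iy\xi}dF^{(r)}(y)$, Fourier inversion and Fubini's theorem give
$$\int S_NF-F(x)=-\frac1{2\pi}\int_{|\xi|>\pi N}\hat F(\xi)e^{ix\xi}d\xi=N^{-r}\int\Psi_r(N(x-y))\,dF^{(r)}(y).$$
The measures $dF^{(r)}$ and $df^{(r)}$ have uniformly bounded variation and agree on a fixed neighbourhood of $x$. As $\Psi_r$ vanishes at infinity, the last integral is $B_N(f)+o(1)$, uniformly in $f$. This proves the formula for the bias. In particular the expectation is $O(1)$.

By [1.6] and Condition 1.3.2, $\|k_m^2-S_N^2\|_1=o(N)$. The uniform bounds in Lemma 3.1.1 then give
$$\int k_m^2f=\int_{-1}^1S_N^2f+o(N)=f(x)N+o(N).$$
This proves the formula for the variance of $f_n$. For $f_n^*$, repeat the calculation with $k_m1_I$ and $\chi^2f$ in place of $k_m$ and $f$; only [1.6] is needed. ∎

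**Remark 3.3.1.** Let $M>0$. Over the members of $A_{r\gamma}$ with $f(x)\le M$, the maximal error is at most
$$(1+o(1))\big(MN/n+\gamma^2\psi_r^2N^{-2r}\big).$$
There is equality if $M+\gamma<1/2$. To see this, let $|\Psi_r(u_0)|=\psi_r$ and $y=x-u_0/N$. Take $f(t)=M+\gamma[(t-y)_+^r-(x-y)_+^r]/r!$ on $[-1,1]$, and place the remaining mass outside.

**Remark 3.3.2.** Assume both conditions, and fix $f\in A_{r\gamma}$ with $f(x)>0$ and $f^{(r)}$ continuous at $x$. Then [2.2] holds, and $B_N(f)\to0$ by dominated convergence. Hence
$$\sqrt{n/N}\,[f_n(x)-f(x)]\xrightarrow{L}\mathcal N(0,f(x))$$
whenever $n^{1/(2r+1)}=O(m)$ and $m=o(n)$. This range includes the order of $m$ that is optimal over the class.

### 3.4. The Cesàro Estimator

**Theorem 3.4.1.** *Assume Conditions 1.3.1 and 1.3.2, $\int\rho^2<\infty$ and $N_m\sim cm$. For all large $m$ and all $n$,*
$$R(\tilde f_n(x))\asymp\frac mn+\frac1{m^2}\quad(r\ge2),\qquad R(\tilde f_n(x))\asymp\frac mn+\frac{\log^2m}{m^2}\quad(r=1).$$
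*The best rates are therefore $n^{-2/3}$ and $(n^{-1}\log n)^{2/3}$, respectively.*

**Proof.** The kernel is $m^{-1}\sum_{j=1}^mk_j$, and $Q_j=O(j)$. So the variance is $O(m/n)$ over the class. By Theorem 2.3.1 this order is attained at $f_0$.

The bias is $m^{-1}\sum_{j=1}^mb_j$, where $b_j=\int k_jf-f(x)=O(j^{-r})$ uniformly, by Theorem 3.3.1. This gives the upper bounds.

For $r\ge2$, choose $v\in\{1,2\}$ with $p_v(x)\ne0$ and take $f=\frac14+\epsilon p_v$ on $[-1,1]$, with $\epsilon$ small. The bias is $-\epsilon vp_v(x)/m$. For $r=1$, take $f=\frac14+\epsilon|t-x|$ on $[-1,1]$. Since $\Psi_1(0)=\pi^{-2}$, Theorem 3.3.1 gives $b_j\sim2\epsilon/(\pi^2cj)$. So the bias has order $m^{-1}\log m$. ∎

## 4. ESTIMATORS DERIVED FROM JACOBI POLYNOMIALS

### 4.1. Technical Results

Let $\rho(t)=(1-t)^\alpha(1+t)^\beta$ on $(-1,1)$, with $\alpha,\beta>-1$. Let $x=\cos\vartheta$, $0<\vartheta<\pi$, and fix $I=[x-\delta,x+\delta]\subset(-1,1)$. We use the following classical facts (Szegő (1939), Theorems 7.32.2 and 8.21.8, formulas (4.21.7) and (4.5.3)):
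$$|p_v(t)|\le C\big(\sqrt{1-t}+1/v\big)^{-\alpha-1/2},\quad |p_v'(t)|\le Cv^{\alpha+5/2}\qquad(x\le t\le1,\ v\ge1),\qquad[4.1]$$
$$p_v(x)=\Big(\frac2{\pi\rho(x)\sin\vartheta}\Big)^{1/2}\cos(v\vartheta+\vartheta_0)+o(1),\qquad[4.2]$$
$$K_m(x,1)=c_m\,p_{m-1}^{(\alpha+1,\beta)}(x),\qquad c_m\asymp m^{\alpha+1/2}.\qquad[4.3]$$
Here $\vartheta_0$ does not depend on $v$, and $p_v^{(\alpha+1,\beta)}$ is orthonormal for the exponents shown. Symmetric statements hold at $-1$. By [4.2],
$$N_m\sim\frac m{\pi\sqrt{1-x^2}},$$
so Condition 1.3.1 always holds.

Put $\rho_+=\rho1_{(x+\delta,1)}$ if $\alpha\le-1/2$, and $\rho_+=0$ otherwise. Define $\rho_-$ in the same way from $\beta$ and $(-1,x-\delta)$.

**Lemma 4.1.1.** *For all $\alpha,\beta>-1$,*
$$\int_{\mathbb R\setminus I}\big[k_m-K_m(x,1)\rho_+-K_m(x,-1)\rho_-\big]^2=o(m).$$

The proof is in Appendix A.

### 4.2. Mean Square Error

**Theorem 4.2.1.** *(a) If $\min\{\alpha,\beta\}>-1/2$, the conclusions of Theorems 3.3.1 and 3.4.1 hold. In particular $R(f_n(x))\asymp n^{-2r/(2r+1)}$ when $m\asymp n^{1/(2r+1)}$.*

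*(b) If $\min\{\alpha,\beta\}\le-1/2$, then $R(f_n(x))=\infty$ for at least one of any two consecutive values of $m$. The localized estimator $f_n^*(x)$ still satisfies [3.1] and attains the optimal rate.*

**Proof.** In case (a), Lemma 4.1.1 is Condition 1.3.2, and $\int\rho^2<\infty$.

In case (b) suppose, by symmetry, that $\alpha\le-1/2$. Then $Q_m=\infty$ whenever $K_m(x,1)\ne0$. Consecutive orthogonal polynomials have no common zero, so the first assertion follows from [4.3] and Theorem 3.2.1. The second follows from Theorem 3.3.1. ∎

**Remark 4.2.1.** Part (a) removes the logarithm from Theorem 3.6.2 of Viollaz (1989), and part (b) shows that his statement needs a restriction on the exponents. For $r=2$ our bias bound is $(1+o(1))\gamma(1-x^2)/(2\pi m^2)$. His bound for Legendre polynomials is $8\sqrt2\,\gamma(1-x^2)^{-1/4}/(\pi m^2)$.

### 4.3. The Exact Range of Asymptotic Normality

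For $-1<a\le-1/2$ put
$$\ell_n(a)=n^{1+1/(2a)}\quad\text{if }a<-\tfrac12,\qquad \ell_n(-\tfrac12)=\log n.$$
Define
$$\theta_n^+=K_m(x,1)\,\ell_n(\alpha)^{-\alpha}N^{-1/2}\quad\text{if }\alpha\le-\tfrac12,$$
and $\theta_n^+=0$ otherwise. Define $\theta_n^-$ likewise from $K_m(x,-1)$ and $\beta$.

**Theorem 4.3.1.** *Let $f$ be bounded on $[-1,1]$ and let $x$ be admissible for $f$. At each end point whose exponent is at most $-1/2$, suppose that $f$ has a positive limit from within the interval. Then $Z_n\xrightarrow{L}\mathcal N(0,f(x))$ if and only if*
$$m/n\to0,\qquad\theta_n^+\to0,\qquad\theta_n^-\to0.$$
*More generally, if $m/n\to0$ and $\theta_n^\pm\to\theta^\pm\in\mathbb R$, then*
$$Z_n\xrightarrow{L}Z+\theta^+U^++\theta^-U^-,$$
*with independent summands and $Z$ distributed as $\mathcal N(0,f(x))$. If $\alpha\le-1/2$, then $U^+$ is centred, nondegenerate and stable of index $-1/\alpha$; otherwise $U^+=0$. The same holds for $U^-$ and $\beta$.*

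**Proof.** The functions $g_0=S_N1_I$ and $g_\pm=K_m(x,\pm1)\rho_\pm$ are nonzero on disjoint sets. For $l\in\{0,+,-\}$ let
$$Z_n^l=(nN)^{-1/2}\sum_{j=1}^n[g_l(X_j)-Eg_l(X)].$$
By Lemmas 1.2.1(b) and 4.1.1, $Z_n-Z_n^0-Z_n^+-Z_n^-\to0$ in mean square. Since $\|g_0-S_N\|_f=O(1)$, Proposition 2.1.1 applies to $Z_n^0$.

Suppose $\alpha\le-1/2$. As $y\to\infty$,
$$P(\rho_+(X)>y)\sim f(1-)\,(2^{-\beta}y)^{1/\alpha}.$$
By the classical theorem on domains of attraction (Feller (1971), XVII.5),
$$U_n^+=\frac1{\sqrt n\,\ell_n(\alpha)^{-\alpha}}\sum_{j=1}^n[\rho_+(X_j)-E\rho_+(X)]$$
converges in law to a centred nondegenerate stable variable $U^+$ of index $-1/\alpha$. The norming is $n^{-\alpha}$ for $\alpha<-1/2$ and $\sqrt{n\log n}$ for $\alpha=-1/2$. We have $Z_n^+=\theta_n^+U_n^+$, and by [4.3],
$$|\theta_n^+|\asymp\big(\ell_n(\alpha)/m\big)^{-\alpha}\,\big|p_{m-1}^{(\alpha+1,\beta)}(x)\big|.\qquad[4.4]$$
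The last factor is bounded, by [4.2]. The other end point is treated in the same way.

We next show that the three sums are asymptotically independent. Fix $\lambda\in\mathbb R$ and put
$$z_l=E\exp\big(i\lambda g_l(X)/\sqrt{nN}\big)-1.$$
We have $E|g_0(X)|=o(\sqrt N)$ by Proposition 2.1.1, and $E|g_\pm(X)|=O(1)$ by [4.3]. Hence $z_l=o(n^{-1/2})$. By disjointness, the characteristic function of $(g_0+g_++g_-)(X)/\sqrt{nN}$ at $\lambda$ is
$$1+z_0+z_++z_-=\prod_l(1+z_l)+o(1/n).$$
The left side and the product both have modulus at most one. Taking $n$th powers and centring gives
$$Ee^{i\lambda Z_n}=Ee^{i\lambda Z_n^0}\,Ee^{i\lambda Z_n^+}\,Ee^{i\lambda Z_n^-}+o(1).\qquad[4.5]$$
This proves sufficiency and the more general limit.

Conversely, let $Z_n\to\mathcal N(0,f(x))$ in law. If $m\ge\epsilon n$ along a subsequence, then $\theta_n^\pm\to0$ along it, by [4.4]. Then $Z_n^0$ has the same normal limit along the subsequence, contrary to Proposition 2.1.1. Hence $m/n\to0$, and $Z_n^0\to\mathcal N(0,f(x))$ in law.

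Now [4.5] gives $|Ee^{i\lambda Z_n^\pm}|\to1$ for every $\lambda$. Suppose $\alpha\le-1/2$ and let $U_n'$ be an independent copy of $U_n^+$. Then $\theta_n^+(U_n^+-U_n')\to0$ in probability. Since $U_n^+-U_n'$ has a nondegenerate limit law, $\theta_n^+\to0$. The same argument applies to $\theta_n^-$. ∎

**Corollary 4.3.1.** *Assume the hypotheses of Theorem 4.3.1 and put $a=\min\{\alpha,\beta\}$. If $a>-1/2$, then $Z_n\xrightarrow{L}\mathcal N(0,f(x))$ if and only if $m=o(n)$. If $a\le-1/2$, this limit holds for both truncation sequences $m(n)$ and $m(n)+1$ if and only if*
$$\ell_n(a)=o(m)\quad\text{and}\quad m=o(n).$$

**Proof.** The first case is immediate. In the second, sufficiency follows from [4.4], since a smaller exponent gives a larger $\ell_n$ for large $n$. For necessity suppose $a=\alpha$. As $0<\vartheta<\pi$, formula [4.2] for the exponents $(\alpha+1,\beta)$ shows that
$$\big|p_{m-1}^{(\alpha+1,\beta)}(x)\big|+\big|p_m^{(\alpha+1,\beta)}(x)\big|$$
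stays away from zero. By [4.4], $\theta_n^+$ can tend to zero for both sequences only if $\ell_n(\alpha)/m\to0$. ∎

For Chebyshev polynomials of the first kind, the case that Viollaz singles out as excluded by his condition, this range is $\log n\ll m\ll n$.

## APPENDIX A. PROOF OF LEMMA 4.1.1

By symmetry it suffices to integrate over $x+\delta<t<1$. Put $y=1-t$ and let $m$ be large. The Christoffel–Darboux formula reads
$$K_m(x,t)=a_m\frac{p_m(t)p_{m-1}(x)-p_{m-1}(t)p_m(x)}{t-x},\qquad0<a_m\le1.$$
The sequence $p_v(x)$ is bounded, so [4.1] gives
$$|K_m(x,t)|\le C(\sqrt y+1/m)^{-\alpha-1/2},\qquad|K_m(x,t)-K_m(x,1)|\le Cm^{\alpha+5/2}y.$$

If $\alpha>-1/2$, the first bound gives $k_m^2\le Cy^{\alpha-1/2}$. This is integrable, so the integral is $O(1)$.

Let $\alpha\le-1/2$. For $y\ge m^{-2}$, the first bound shows that both $|K_m(x,t)|$ and $|K_m(x,1)|$ are at most $Cy^{-\alpha/2-1/4}$. This range contributes at most
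$$C\int_{m^{-2}}^2y^{\alpha-1/2}dy=O(m^{-2\alpha-1}\log m).$$
By the second bound, the range $y<m^{-2}$ contributes at most
$$Cm^{2\alpha+5}\int_0^{m^{-2}}y^{2\alpha+2}dy=O(m^{-2\alpha-1}).$$
Both contributions are $o(m)$, because $\alpha>-1$. ∎

## APPENDIX B. PROOF OF LEMMA 3.1.1

The first step is similar to Appendix B of Viollaz (1989). On $[-1,1]$, Taylor's formula gives
$$f(t)=P(t)+\frac1{r!}\int_{(-1,1)}(t-y)_+^r\,df^{(r)}(y),\qquad\deg P\le r.$$
The right side defines a function $H$ on all of $\mathbb R$. The integral term and its first $r$ derivatives are bounded on $[-2,2]$ by $C(r)\gamma$. Since $\int_{-1}^1f\le1$, we get $\int_{-1}^1|P|\le C$. All norms on polynomials of degree at most $r$ are equivalent, so the coefficients of $P$ are bounded.

Thus $H,\dots,H^{(r)}$ are uniformly bounded on $[-2,2]$, and $\int|dH^{(r)}|\le\gamma$. This proves the first assertion.

Let $F$ be the product of $H$ with either $\chi$ or a fixed smooth function equal to one on $[-1,1]$ and supported in $(-2,2)$. Leibniz's rule gives $\|F\|_1+\int|dF^{(r)}|\le C$. Hence $|\hat F(\xi)|\le C(1+|\xi|)^{-r-1}$, and so $\|F\|_{(r)}\le C$. ∎
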